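# Subpolynomial Regret in Normal-Form Games Via Tilted Regret Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that players who use pure actions, observe only their own payoff vectors, and share no randomness can keep their realized swap regret below $\mathrm{poly}(n,m)\,T^{\epsilon}$ in every game with $n$ players and $m$ actions, for every fixed $\epsilon>0$. The procedure is regret matching with inertia, plus a small signed correction that the players take turns applying. Its unweighted distribution of play approaches the correlated equilibria at rate $T^{-1+\epsilon}$. We also prove that payoff vectors are necessary: if only the payoffs at the played profile are observed, regret $\tilde\Omega(T^{1/3})$ is unavoidable, even with noiseless payoffs and $O(\log T)$ players.

## 1 Introduction

Regret minimization scales to games with many players because it can sample. An iteration at a pure action profile takes $nm$ payoff evaluations, while an iteration at a mixed profile takes exponentially many. The known fast rates belong to the second setting. Given exact expected payoffs, optimistic learners attain regret $O(T^{1/4})$ (Syrgkanis et al. 2015), polylogarithmic regret (Daskalakis, Fishelson, and Golowich 2021), logarithmic swap regret (Anagnostides et al. 2022b), and constant external regret (Liu, Farina, and Ozdaglar 2026; Soleymani and Piliouras 2026). Sampling actions independently from their mixed strategies brings back fluctuations of order $\sqrt T$. Foster et al. (2016) obtained fast rates under realized feedback, but for a multiplicative relaxation of regret that controls welfare in smooth games. To our knowledge, $\tilde O(\sqrt T)$ remains the best bound on regret itself with realized feedback and polynomial dependence on $n$ and $m$.

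Zhang, Lerer, and Brown (2022) examined this barrier experimentally. Under sampling, none of the fixed-weight methods they tested converged faster than $1/\sqrt T$. Their greedy weights algorithm, which reweights each iterate using the regrets of all players, often did. Their theorem guarantees only $O(1/\sqrt T)$, however. This leaves open whether sampled regret matching can be accelerated in every game, and whether acceleration requires a central party to choose weights.

We introduce **tilted regret matching**, which achieves the rate $T^{-1+\epsilon}$ in every game with all iterations weighted equally. The guarantee therefore concerns the regret that each player actually incurs. Players do not communicate, see each other's actions, or share random bits. They need only their own indices and the round number. We complement this with a polynomial lower bound for bandit feedback.

The analysis bounds the probability density of the regret vector instead of the expected growth of a potential. It draws on volume preservation in continuous-time learning (see Mertikopoulos, Papadimitriou, and Piliouras 2018), on samplers that balance deterministic motion against random jumps (Bierkens, Fearnhead, and Roberts 2019), and on high-order splitting formulas (Suzuki 1991). The Markov chain tree theorem was previously applied to swap regret by Anagnostides et al. (2022a). Our correction resembles the multiplicative optimism of Soleymani and Piliouras (2026), although ours takes both signs. The main new step is to implement a splitting formula with negative time steps using only independent, forward-moving players.

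## 2 Notation and Background

There are $n$ players, each with action set $[m]$, where $m\ge2$. Smaller action sets can be padded with copies. Player $i$ receives $u_i(a)\in[0,1]$ at the profile $a=(a_i,a_{-i})$.

### Equilibria in Games

A distribution $p$ over profiles is an $\epsilon$-correlated equilibrium ($\epsilon$-CE) if
$$\mathbb E_{a\sim p}\big[u_i(\psi(a_i),a_{-i})-u_i(a)\big]\le\epsilon$$
for every player $i$ and every map $\psi:[m]\to[m]$. Restricting to constant maps defines an $\epsilon$-coarse correlated equilibrium.

### Regret Minimization

In round $t$ the players simultaneously choose a pure profile $a^t$. Under **realized feedback**, player $i$ then observes only the vector $v_i^t=u_i(\cdot,a^t_{-i})$. Her **internal regrets** and **swap regret** are
$$R_i^T(a,b)=\sum_{t\le T}\mathbf 1[a_i^t=a]\big(v_i^t(b)-v_i^t(a)\big),\qquad \mathrm{Swap}_i^T=\sum_a\max_b R_i^T(a,b).$$
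Her **external regret** $\max_b\sum_aR_i^T(a,b)$ is at most her swap regret. The empirical distribution of play is a $(\max_i \mathrm{Swap}_i^T/T)$-CE.

We use the exponential form of internal regret matching (Hart and Mas-Colell 2000; Cesa-Bianchi and Lugosi 2006). A player holds guiding regrets $x(a,b)$ for $a\ne b$, and sets
$$Z_a=1+\sum_{b\ne a}e^{x(a,b)},\qquad h(a,b)=\frac{e^{x(a,b)}}{Z_a},\qquad \phi(x)=\sum_a\log Z_a .$$
Her policy $\mu$ is the stationary distribution of the chain on $[m]$ with transition rates $h$. Given a payoff vector $v$, the rate at which playing $a$ raises the potential $\phi$ is
$$f(a)=\sum_{b\ne a}h(a,b)\big(v(b)-v(a)\big)\in[-1,1].$$
Stationarity gives Blackwell's condition
$$\sum_a\mu(a)f(a)=0.\tag{1}$$

## 3 Tilted Regret Matching

Suppose first that time is continuous, and that each player keeps shifting probability away from actions with large $f$. At the right speed, this shift exactly balances the motion of the regrets. The joint process then has an invariant density that does not depend on the game and decays like $\exp(-\sum_i\phi(x_i))$. Only polynomially many values of each coordinate are within reach by time $T$, so the potential stays logarithmic in $T$.

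Discrete rounds destroy this balance, because a player cannot react to a switch made in the same round. Taking turns helps only to second order. Splitting formulas of higher order necessarily contain negative time steps (Suzuki 1991), and a round of play cannot be undone.

We get around this in two steps. First, all players occasionally resample from $\mu$, which preserves the invariant density and leaves room for a small tilt of either sign. Second, we vary the resampling rate along a fixed pattern. A signed combination of tilts within the pattern then imitates, to high order, a tilt applied at any other point of the computation, including points that are never reached.

A **schedule** is a periodic table that does not depend on the game. One period, called a block, consists of $N$ windows of $\ell$ steps. Each window is owned by one player. Each step $t$ has a rate $\sigma_t\in\{1,2\}$ and a coefficient $w_t\in[-\Lambda,\Lambda]$, where $\Lambda\ge1$.

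> **Algorithm 1: Tilted Regret Matching (player $i$)**
>
> **Input:** horizon $T$, a schedule, a rate $\nu\in(0,1]$, and $\eta=\nu/\Lambda$.
>
> Draw $x$ uniformly from $[0,1]^{m(m-1)}$ and $a$ uniformly from $[m]$.
>
> **For** $t=1,\dots,T$:
> 1. Play $a$ and observe $v$.
> 2. For each $b\ne a$, add $\eta\,(v(b)-v(a))$ to $x(a,b)$.
> 3. If step $t$ opens a window that $i$ owns, privately pick one of its $\ell$ steps uniformly at random.
> 4. If $i$ picked step $t$, set $\theta=w_t\eta/(e^{\sigma_t\nu}-1)$. Otherwise set $\theta=0$.
> 5. With probability $e^{-\sigma_t\nu}$, keep $a$. Otherwise draw a new action $b$ with probability $\mu(b)\,(1-\theta f(b))$, computed from the current $x$ and $v$.

Since $|\theta|\le1$, equation (1) shows that the last line defines a distribution. A round costs each player $m$ payoff evaluations and at most one $m\times m$ linear system.

**Theorem 1.** *For every integer $k\ge2$ there is a constant $C_k$ with the following property. For all $n$, $m$ and $T\ge2$ there are a schedule, depending only on $k$ and $n$, and a rate $\nu$, depending only on $k$, $n$ and $T$, such that in every game and for every $\delta\in(0,1)$, with probability at least $1-\delta$, the players of Algorithm 1 satisfy*
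$$\sum_{i=1}^n\mathrm{Swap}_i^t\;\le\;C_k\,n^{k+2}\,T^{1/k}\big(nm^2\log T+\log(1/\delta)\big)\qquad\text{for all }t\le T.$$

Appendix A constructs the schedule, and Appendix B proves the bound.

The empirical distribution of play is thus a $\mathrm{poly}(n,m)\,\tilde O(T^{-1+1/k})$-CE. Letting $k$ grow slowly gives regret $T^{o(1)}$ whenever $nm=T^{o(1)}$. An unknown horizon is handled by restarting at powers of two. Each player also knows her own regret exactly. If it ever exceeds the bound, she can switch to the algorithm of Blum and Mansour (2007), which adds at most $\tilde O(\sqrt{mT})$ regret against arbitrary opponents.

## 4 Results for Weaker Feedback

Theorem 1 uses two resources, private coins and counterfactual payoffs. The coins are necessary. Hart and Nisan (2018) proved that a deterministic algorithm needs $2^{\Omega(n)}$ payoff queries to find a $\frac12$-CE of a two-action game, and a round of realized feedback can be simulated with $n+1$ queries.

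The counterfactual payoffs are necessary too. The next theorem allows a central controller, so it covers any amount of communication and shared randomness.

**Theorem 2.** *There is $c>0$ such that for every sufficiently large $T$ there is an $n=O(\log T)$ with the following property. Take any randomized procedure that chooses $a^1,\dots,a^T$ adaptively and observes only $u_1(a^t),\dots,u_n(a^t)$ after round $t$. In some $n$-player, two-action game, with probability at least $3/4$, some player has external regret at least $c\,T^{1/3}/\log^3T$.*

For games of this size, Theorem 1 gives regret $T^{o(1)}$. The two feedback models are therefore polynomially separated even though payoffs are deterministic.

The proof, in Appendix C, balances two costs. A procedure that visits fewer than $K$ profiles misses the rare profiles needed for equilibrium and pays about $T/K$. A procedure that visits more leaves many counterfactual payoffs unseen and pays about $\sqrt K$. The first part builds on Hart and Nisan's view of regrets as flows on the hypercube.

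## 5 Conclusions and Future Work

Sampling does not force a $1/\sqrt T$ rate. Regret matching with a small signed tilt converges at rate $T^{-1+\epsilon}$ in every normal-form game, using equal weights and independent private randomness. No such guarantee is possible under bandit feedback.

Our results are theoretical, and we make no claim about practical speed. We have not estimated $C_k$, and the exponent of $n$ grows with $k$. Whether this model admits regret $\mathrm{poly}(n,m,\log T)$ remains open. So does the optimal exponent under bandit feedback, which lies between $1/3$ and $1/2$.

## References

- Anagnostides, I.; Daskalakis, C.; Farina, G.; Fishelson, M.; Golowich, N.; and Sandholm, T. 2022a. Near-optimal no-regret learning for correlated equilibria in multi-player general-sum games. *STOC*.
- Anagnostides, I.; Farina, G.; Kroer, C.; Lee, C.-W.; Luo, H.; and Sandholm, T. 2022b. Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games. arXiv:2204.11417.
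- Anantharam, V.; and Tsoucas, P. 1989. A proof of the Markov chain tree theorem. *Statistics & Probability Letters* 8.
- Bierkens, J.; Fearnhead, P.; and Roberts, G. 2019. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. *Annals of Statistics* 47.
- Blum, A.; and Mansour, Y. 2007. From external to internal regret. *JMLR* 8.
- Cesa-Bianchi, N.; and Lugosi, G. 2006. *Prediction, Learning, and Games*.
- Daskalakis, C.; Fishelson, M.; and Golowich, N. 2021. Near-optimal no-regret learning in general games. *NeurIPS*.
- Folland, G.; and Stein, E. 1982. *Hardy Spaces on Homogeneous Groups*.
- Foster, D.; Li, Z.; Lykouris, T.; Sridharan, K.; and Tardos, É. 2016. Learning in games: Robustness of fast convergence. arXiv:1606.06244.
- Hart, S.; and Mas-Colell, A. 2000. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68.
- Hart, S.; and Nisan, N. 2018. The query complexity of correlated equilibria. *Games and Economic Behavior* 108.
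- Liu, M.; Farina, G.; and Ozdaglar, A. 2026. Constant individual regret in general games. arXiv:2608.31166.
- Mertikopoulos, P.; Papadimitriou, C.; and Piliouras, G. 2018. Cycles in adversarial regularized learning. *SODA*.
- Soleymani, A.; and Piliouras, G. 2026. Multiplicative optimism for constant regret in games. arXiv:2609.21976.
- Suzuki, M. 1991. General theory of fractal path integrals with applications to many-body theories and statistical physics. *Journal of Mathematical Physics* 32.
- Syrgkanis, V.; Agarwal, A.; Luo, H.; and Schapire, R. 2015. Fast convergence of regularized learning in games. *NeurIPS*.
- Zhang, H.; Lerer, A.; and Brown, N. 2022. Equilibrium finding in normal-form games via greedy regret minimization. arXiv:2204.04826.

## Appendix A: Construction of the Schedule

In Appendices A and B, $C$ denotes a constant that depends only on $k$ and may change from line to line.

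Let $\mathbb A$ be the real unital algebra generated by noncommuting letters $A,S,X_1,\dots,X_n$, subject to $X_i^2=0$ and to the vanishing of all words of length at least $k$. It is graded by word length. The letters stand for accumulating regret, resampling, and tilting. Write $X=\sum_iX_i$.

Let $\mathbb B$ be the unital subalgebra generated by $A$ and $S$, normed by the sum of the absolute values of the coefficients. Let $\Gamma\subset\mathbb B$ be the group of exponentials of Lie polynomials in $A$ and $S$.

Put $M_\sigma=e^Ae^{\sigma S}$. We represent step $t$ by $M_{\sigma_t}(1+w_tX_i)$ if its owner $i$ picked it, and by $M_{\sigma_t}$ otherwise. Later steps multiply on the left. The *mean* of a window or block is the average of its product over the owners' independent picks.

**Lemma 1.** *There is a schedule with $\ell\le C$, $N\le Cn$ and $\Lambda\le Cn^k$ whose block mean has the form*
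$$W^*=\prod_{j=1}^J\exp\big(\alpha_j(A+X)+\beta_jS\big)$$
*for some real numbers $\alpha_j,\beta_j$.*

We use two published facts.

**(F1)** (Folland and Stein 1982, Lemma 1.40, for the stratified group $\Gamma$.) There is an integer $J$ depending only on $k$ such that the following holds. If $g\in\Gamma$ and the degree-$d$ part of $\log g$ has norm at most $R^d$ for each $d$, then $g$ is a product of $J$ factors $\exp(\alpha A+\beta S)$ with $|\alpha|,|\beta|\le CR$.

**(F2)** (Suzuki 1991.) There are real numbers $\gamma_1,\dots,\gamma_{J'}$ depending only on $k$ such that the following holds. For all $Y_0,\dots,Y_n\in\mathbb A$ without constant terms, $\exp(Y_0+\dots+Y_n)$ is a product of $J'$ sweeps. The $q$-th sweep multiplies $e^{\gamma_qY_0},\dots,e^{\gamma_qY_n}$ in increasing or decreasing order of index.

*Proof of Lemma 1.*

**The resampling pattern.** We first find $\sigma_1,\dots,\sigma_\ell$, depending only on $k$, such that the partial products $P_t=M_{\sigma_t}\cdots M_{\sigma_1}$, with $P_0=1$, satisfy
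$$\operatorname{span}\{P_0^{-1},\dots,P_{\ell-1}^{-1}\}=\mathbb B.\tag{2}$$
The elements $M_1^{-1}-1$ and $M_2^{-1}-1$ have no constant terms, and their linear parts $-(A+S)$ and $-(A+2S)$ are independent. They therefore generate $\mathbb B$. Hence the finite products of $M_1^{-1}$ and $M_2^{-1}$ span $\mathbb B$, and they still do so after left multiplication by any invertible element.

It follows that if the inverse partial products of a sequence span a proper subspace, some extension of the sequence has its inverse product outside that subspace. We extend at most $\dim\mathbb B$ times and append one more step, which gives (2). Every window uses this pattern. Put $P=P_\ell$.

**What one window can do.** Fix $g\in\Gamma$, $w\in\mathbb R$ and an owner $i$. By (2),
$$g=\sum_{t=1}^\ell c_tP_{t-1}^{-1}\qquad\text{with }|c_t|\le C\|g\|.$$
The assignment $A\mapsto[A,\cdot]$, $S\mapsto[S,\cdot]$ defines a representation of $\mathbb B$ on $\mathbb A$, since any $k$ successive commutators vanish. Elements of $\Gamma$ act in it by conjugation. Thus
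$$gX_ig^{-1}=\sum_t c_tP_{t-1}^{-1}X_iP_{t-1}.$$
If the owner picks step $t$, the window's product is $P(1+w_tP_{t-1}^{-1}X_iP_{t-1})$. Choosing $w_t=\ell wc_t$ therefore gives the window mean
$$P\,(1+w\,gX_ig^{-1}),\qquad\text{with }|w_t|\le C|w|\,\|g\|.\tag{3}$$

**The target.** Set $N=JJ'n$. Since $\log P^N=N\log P$, fact (F1) gives
$$P^N=\prod_{j=1}^J\exp(\alpha_jA+\beta_jS),\qquad|\alpha_j|,|\beta_j|\le CN.$$
Define $W^*$ with these coefficients. Apply (F2) to its $j$-th factor with $Y_0=\alpha_jA+\beta_jS$ and $Y_i=\alpha_jX_i$. Because $e^{wX_i}=1+wX_i$, we obtain
$$W^*=b_N(1+\omega_NX_{i_N})\,b_{N-1}\cdots b_1(1+\omega_1X_{i_1})\,b_0 .$$
Here $|\omega_l|\le CN$. Each $b_l$ is a possibly empty product of factors $\exp(\alpha A+\beta S)$, and the sum of $|\alpha|+|\beta|$ over all these factors is at most $CN$.

Setting every $X_i$ to zero shows that $b_N\cdots b_0=P^N$. With $B_l=b_{l-1}\cdots b_0$, we therefore have
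$$W^*=P^N\prod_{l=N}^{1}\big(1+\omega_lB_l^{-1}X_{i_l}B_l\big).\tag{4}$$

**Matching the target.** Give window $l$ to player $i_l$, and apply (3) with $w=\omega_l$ and $g=g_l=P^{l-1}B_l^{-1}$. The picks are independent, so the block mean is
$$\prod_{l=N}^1P\big(1+\omega_lg_lX_{i_l}g_l^{-1}\big)=P^N\prod_{l=N}^1\big(1+\omega_lP^{1-l}g_lX_{i_l}g_l^{-1}P^{l-1}\big),$$
which equals (4).

Finally, $g_l$ is a product of exponentials whose coefficients have total absolute value at most $CN$. Its degree-$d$ part has norm at most $(CN)^d/d!$, so $\|g_l\|\le CN^{k-1}$. By (3), every $|w_t|$ is at most $CN^k\le Cn^k$. ∎

## Appendix B: Convergence Proof for Theorem 1

We use the schedule of Lemma 1.

### Evolution of the density

The state after round $t$ is $(x,a)$, where $a$ is the profile just played and $x=(x_1,\dots,x_n)$ collects the updated guiding regrets. Densities $\rho(x,a)$ are taken with respect to Lebesgue measure times counting measure.

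Let $r(a)$ be the vector whose $(i,a_i,b)$ entry is $u_i(b,a_{-i})-u_i(a)$ and whose other entries vanish. Let $f_i(x,a)$ be player $i$'s value of $f(a_i)$ for the payoff vector $u_i(\cdot,a_{-i})$. Define the operators
$$A\rho(x,a)=-r(a)\cdot\nabla_x\rho(x,a),\qquad \Pi_i\rho(x,a)=\mu_i(a_i)\sum_b\rho\big(x,(b,a_{-i})\big),$$
$$S=\sum_i(\Pi_i-I),\qquad X_i\rho=-f_i\,\Pi_i\rho .$$
We write $e^{sA}$ for the shift $\rho(x,a)\mapsto\rho(x-sr(a),a)$. The $\Pi_i$ are commuting projections. Equation (1) gives $\Pi_iX_i=0$, and hence $X_i^2=0$.

Put $s=\sigma_t\nu$. A player with $\theta=0$ revises her action by the operator
$$e^{-s}I+(1-e^{-s})\Pi_i=e^{s(\Pi_i-I)}.$$
An owner who picked step $t$ revises by
$$e^{-s}I+(1-e^{-s})(\Pi_i+\theta X_i)=e^{s(\Pi_i-I)}(I+w_t\eta X_i).$$
Only the owner's revision depends on other players' actions. Simultaneous revision is therefore the same as letting the owner revise first and the others afterward. The next round then shifts $x$ by $\eta r(a)$. Altogether, step $t$ acts on densities as
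$$e^{\eta A}\,e^{\sigma_t\nu S}\,(I+w_t\eta X_i),\tag{5}$$
with the last factor omitted if the step was not picked.

The picks for a block are independent of the state at its start. A block thus acts by the average $W$ of the products of the operators (5). This is a Markov operator, so it preserves pointwise inequalities between densities.

### An invariant density

For one player, let
$$\tau_a(x)=\sum_{\mathcal T}\prod_{(c,c')\in\mathcal T}h(c,c'),$$
where $\mathcal T$ ranges over the spanning trees of $[m]$ directed toward $a$. The Markov chain tree theorem states that $\mu(a)=\tau_a/\sum_b\tau_b$ (Anantharam and Tsoucas 1989). Also, $\tau_a\le\prod_{c\ne a}\sum_{c'}h(c,c')\le1$. Define
$$\Phi(x)=\sum_i\phi(x_i),\qquad \pi(x,a)=e^{-\Phi(x)}\prod_i\tau_{a_i}(x_i).$$
This function is positive. We do not need it to be integrable.

The tree theorem gives $\Pi_i\pi=\pi$, so $S\pi=0$ and $X_i\pi=-f_i\pi$. No edge of a tree directed toward $a_i$ leaves $a_i$. Hence $\tau_{a_i}$ does not depend on row $a_i$ of $x_i$, which is the only row that $r(a)$ moves. Since $\partial\phi/\partial x(a,b)=h(a,b)$, it follows that $A\pi=(\sum_if_i)\pi$. Therefore
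$$S\pi=0,\qquad (A+X)\pi=0.\tag{6}$$

### The error in one block

**Lemma 2.** *There is $C_0\ge1$, depending only on $k$, such that $W\pi\le\big(1+(C_0n^2\nu)^k\big)\pi$ whenever $\nu\le n^{-2}$.*

*Proof.* All derivatives in $x$ below are mixed directional derivatives along vectors from the set $\{r(a')\}$, where $a'$ ranges over profiles.

Call a positive function $g(x_i)$ *tame* if its derivatives of order at most $k$ are bounded in absolute value by $Cg$. Sums of tame functions are tame with the same constant. Reciprocals, and products of boundedly many tame functions, are tame.

Each direction moves one row of $x_i$, by at most $1$ per entry. The derivatives of $\log Z_c$ along such directions are joint cumulants of random variables bounded by $1$, so they are at most $C$. The logarithms of $h(c,c')$, of $e^{-\phi}$, and of each tree product are sums of functions of single rows. At most one row contributes to any derivative of positive order. These functions are thus tame, and so are $\tau_a$ and $\mu(a)$. Since $\sum_bh(a,b)\le1$, the derivatives of $f_i$ are at most $C$.

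For $0\le j\le k$, define
$$\|\rho\|_j=\max_{0\le d\le j}\ \sup\ \frac{|\partial_{1}\cdots\partial_{d}\,\rho(x,a)|}{n^d\,\pi(x,a)},$$
where the supremum is over states and directions. Leibniz's rule gives
$$\|\pi\|_k\le C,\qquad \|A\rho\|_{j-1}\le n\|\rho\|_j,\qquad \|\Pi_i\rho\|_j+\|X_i\rho\|_j\le C\|\rho\|_j .$$
The last inequality uses $\Pi_i\pi=\pi$. In particular, $S$ has norm at most $Cn$ and $e^{sS}$ has norm at most $e^{Cns}$ for $s\ge0$. Moreover, $|r(a)\cdot\nabla\log\pi(x,a)|=|\sum_if_i|\le n$, so $e^{sA}$ has norm at most $e^{ns}$.

Let $F(\varepsilon)$ be $W\pi$ with $(\nu,\eta)$ replaced by $(\varepsilon,\varepsilon/\Lambda)$. At each state it is a smooth function of $\varepsilon$, with $F(0)=\pi$. Its Taylor coefficient of order $d<k$ is obtained by taking the degree-$d$ part of the block mean, substituting the operators $A/\Lambda$, $S$ and $X_i/\Lambda$ for the letters, and applying the result to $\pi$. This substitution is well defined because the operators satisfy $X_i^2=0$.

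By Lemma 1, for $1\le d<k$ this part is a polynomial in $A+X$ and $S$ with no constant term. It annihilates $\pi$ by (6). Thus $F^{(d)}(0)=0$ for $1\le d<k$.

Each product averaged in $W$ has at most $3N\ell\le Cn$ factors. Differentiating it $k$ times in $\varepsilon$ produces at most $(Cn)^k$ terms. Each derivative contributes $A/\Lambda$, $\sigma_tS$ or $(w_t/\Lambda)X_i$. Each of these costs a factor of at most $Cn$ and at most one level of the norm. The remaining factors together cost at most $e^{Cn\varepsilon N\ell}$, which is at most $C$ when $\varepsilon\le n^{-2}$.

Hence $|F^{(k)}(\varepsilon)|\le(C_0n^2)^k\pi$ on $[0,n^{-2}]$. Taylor's theorem completes the proof. ∎

### From density to regret

Choose $\nu=1/(C_0n^2T^{1/k})$. Then
$$W\pi\le(1+1/T)\pi,\qquad 1/\eta\le Cn^{k+2}T^{1/k}.$$

After round 1 the density is at most $1$ and is supported on $\|x\|_\infty\le2$. On this set, $Z_a\le e^2m$ and $h(a,b)\ge1/(e^4m)$, so $\pi\ge(e^3m)^{-2mn}$. Applying $W$ fewer than $T$ times shows that, at every block boundary up to round $T$,
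$$\rho\le e\,(e^3m)^{2mn}\,\pi\le e\,(e^3m)^{2mn}\,e^{-\Phi}.$$
At these times $\|x\|_\infty\le T+1$. Summing over profiles and integrating over this box gives
$$\mathbb E\,e^{\Phi(x)}\le e\,(e^3m)^{2mn}\,m^n\,(2T+2)^{nm^2}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ we have
$$\Phi(x)\le C\big(nm^2\log T+\log(1/\delta)\big)$$
at all block boundaries.

The initial guiding regrets are nonnegative, so $x_i\ge\eta R_i^t$ entrywise. Therefore
$$\eta\,\mathrm{Swap}_i^t\le\sum_a\max\Big\{0,\max_{b\ne a}x_i(a,b)\Big\}\le\phi(x_i).$$
Between boundaries, the total swap regret changes by at most $nN\ell\le Cn^2$. Dividing the bound on $\Phi$ by $\eta$ proves Theorem 1. ∎

## Appendix C: Lower Bound Proof for Theorem 2

Notation in this appendix is local, and constants are absolute. Let $K=\lceil T^{2/3}\rceil$, and choose $N=2^\ell$ with $4K\le N<8K$. Put $L=4\ell$ and $p=1/(400LK)$.

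We build a random game with real payoffs and two groups of players, and rescale it at the end. We repeatedly use the fact that external regret is at least the regret against a uniformly random deviation.

### Visiting few profiles

The first group has $L$ players, whose joint action is $x\in\{0,1\}^L$. Independently for each $z\in\{0,1\}^L$, draw a bit $s_z$ with mean $p$. Also draw $N$ independent $\mathcal N(0,LN)$ variables, and subtract their average to obtain $(\gamma_{z,\lambda})_{\lambda\in\{0,1\}^\ell}$. Form the matrix
$$H(z,\lambda)=\gamma_{z,\lambda}-s_z.$$

For $0\le i\le L$, let $H_i(x)$ be the average of $H(z,\lambda)$ over the entries satisfying
$$z_j=x_j\ \text{ for }j>i,\qquad \lambda_j=x_j\ \text{ for }j\le\min(i,\ell).$$
Player $i$ receives $u_i(x)=H_i(x)-H_{i-1}(x)$.

Averaging either $H_i$ or $H_{i-1}$ over $x_i$ gives the same function. Player $i$'s instantaneous regret against a uniform deviation is therefore $-u_i(x)$. These regrets sum to
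$$H_0(x)-H_L(x)=\bar s-s_x-2^{-L}\sum_z\gamma_{z,x_{\le\ell}},$$
where $\bar s$ is the average of the bits $s_z$. For each of the $N$ columns, the last term is a centered Gaussian of variance at most $L/N^3$. With probability $1-o(1)$, all these terms are at most $p/4$ in absolute value, and $\bar s\ge3p/4$. On that event,
$$\text{the regrets sum to at least }p/2\text{ at every }x\text{ with }s_x=0.\tag{7}$$

**Lemma 3.** *With probability at least $0.95$, each of the first $K$ distinct values of $x$ played has $s_x=0$.*

*Proof.* Consider only these $K$ plays. When $x$ is played, reveal the $N$ entries averaged in $H_i(x)$ for each $0\le i\le\ell$, and call them *local* entries. Also reveal the whole column $x_{\le\ell}$. This information determines the group's payoffs at $x$.

Call a row *exposed* once more than $N/4$ of its entries have been revealed as local entries. Playing $x$ exposes row $x$, through $H_0(x)$. At most $4(\ell+1)K$ rows are ever exposed.

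Let $E_z$ be the event that row $z$ is exposed, and let $\Pr_b$ denote probability given $s_z=b$. Fix all randomness outside row $z$, and stop the procedure just before the play that would expose this row. The stopped run determines $E_z$ and reads at most $N/4+K\le N/2$ entries of the row. Pad it to read exactly $N/2$ entries.

The entries of the row are exchangeable. Whatever the adaptive order, the values read therefore form a Gaussian vector with mean $-s_z\mathbf 1$ and covariance
$$\Sigma=LN\,(I-\mathbf 1\mathbf 1^{\top}/N).$$
We have $\mathbf 1^\top\Sigma^{-1}\mathbf 1=1/L$. The likelihood ratio of $\Pr_1$ to $\Pr_0$ thus has $L$-th moment $e^{(L-1)/2}$ under $\Pr_0$. Hölder's inequality gives
$$\Pr\nolimits_1(E_z)\le2\Pr\nolimits_0(E_z)^{1-1/L}\le4\Pr\nolimits_0(E_z)+4\cdot2^{-L}.$$
The inequality between the outer terms survives averaging over the fixed randomness. Since $\Pr_0(E_z)\le2\Pr(E_z)$, the probability that some exposed row has $s_z=1$ is at most
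$$p\sum_z\big(8\Pr(E_z)+4\cdot2^{-L}\big)\le p\,\big(32(\ell+1)K+4\big)\le0.05.\qquad∎$$

### Visiting many profiles

The second group consists of $\lceil2\log_2T\rceil$ pairs of players. Pair $j$ has actions $y_j,y_j'\in\{\pm1\}$. Fixing the actions of everyone outside the pair leaves four profiles, which we call a *$j$-square*. For each $j$ and each $j$-square, draw independent standard Gaussians $\xi,g,g'$. On that square, the two players receive
$$g+\xi y_jy_j'\qquad\text{and}\qquad g'-\xi y_jy_j'.$$
Their cumulative regrets against uniform deviations are $-D_j$ and $D_j$, where $D_j$ is the sum of $\xi y_jy_j'$ over all rounds. One of them therefore has external regret at least $|D_j|$.

Let $V$ be the set of visited profiles, and let $\mathbf a$ be uniform on $V$. By the chain rule, the conditional entropies of each pair's actions, given all other coordinates of $\mathbf a$, sum to at most $\log_2|V|\le\log_2T$. For some $j$, this conditional entropy is at most $1/2$. It is also at least the probability that the $j$-square of $\mathbf a$ contains another visited profile. Hence at least $|V|/2$ of the $j$-squares are visited at exactly one profile. This $j$ is determined by the history.

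Given the history, the variables belonging to different squares remain independent and Gaussian. In a square visited at exactly one profile, $\xi$ has conditional variance $1/3$, and its coefficient in $D_j$ is a nonzero integer. If $|V|\ge K$, then $D_j$ is conditionally Gaussian with variance at least $K/6$. Consequently,
$$\Pr\big(|V|\ge K\text{ and }|D_j|<\sqrt K/50\big)\le0.05.\tag{8}$$

### Combining the two groups

If $|V|<K$, then Lemma 3 and (7) give some player in the first group regret at least $pT/(2L)$. Otherwise (8) applies. With probability at least $0.9-o(1)$, some player therefore has external regret at least
$$\min\Big\{\frac{pT}{2L},\ \frac{\sqrt K}{50}\Big\}=\Omega\big(T^{1/3}/L^2\big).$$

Each $H_i(x)$ averages at least $N$ entries, so its Gaussian part has variance at most $L$. The game has $O(L)$ players and $2^{O(L)}$ payoffs. With probability $1-o(1)$, all payoffs therefore lie in $[-CL,CL]$ for an absolute constant $C$.

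Clip the payoffs to this interval and map it affinely onto $[0,1]$. The arguments above apply to a procedure that sees the transformed payoffs, since these are functions of the original ones. When no clipping occurs, the transformation divides every regret by $2CL$.

For large $T$, the regret is thus $\Omega(T^{1/3}/\log^3T)$ with probability at least $3/4$ over the game and the procedure. Some fixed game attains this probability. ∎
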